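# UP TO THE CRITICAL POINT: PERCOLATION DECIDES THE WORST-CASE COST OF RANDOM MASKING FOR MARKOV FIELDS ON THE SQUARE LATTICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unrestricted joint distribution can hide information from every instance that misses a variable. We ask when conditional independence rules this out. Take two Markov fields with positive densities on a finite part of the square lattice, with any state spaces and any interaction strengths. Mask the sites independently of each other and of their values, each with probability $\rho$. We prove that, up to and including the site percolation threshold $\rho_c\approx0.593$, a masked instance retains an absolute constant fraction of the Kullback–Leibler divergence and of the squared Hellinger distance between the fields. Fisher information and the sample cost of distinguishing two fields therefore change by at most a constant factor. The threshold is sharp. For every fixed $\rho\in(\rho_c,1)$, the worst-case retained fraction of Kullback–Leibler divergence on an $L\times L$ grid is $e^{-\Theta(L)}$, and Gaussian fields with six coordinates per site show this decay. The positive result rests on a packing theorem for percolation: one random set contains every possible cluster more often than critical percolation does, by the same constant factor. It also gives a constant fraction on any bounded-degree graph whose masked clusters have bounded mean size, with masking probabilities bounded away from one.

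## 1 INTRODUCTION

Images, sensor grids and spatial surveys often reach a learner with sites removed at random. Such a design has excellent coverage: each site is seen with probability $1-\rho$ and each pair with probability $(1-\rho)^2$. Anonymous (2026) showed that coverage does not settle what can be learned. In an unrestricted Gaussian model, estimating an isolated small variance $\varepsilon$ to fixed relative accuracy takes $O(1)$ instances if some pattern observes its whole support, and $\Omega(\varepsilon^{-2})$ otherwise.

For random masking this is discouraging. On an $L\times L$ grid, an instance is complete with probability $(1-\rho)^{L^2}$, and two unrestricted laws can agree on every proper subset of sites. The same paper proposes structure as the way out, and supports this experimentally with one temporal prior. The standard structure for spatial data is the Markov property.

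Does the Markov property alone make masked instances as informative as complete ones, up to a constant, and how much masking can it withstand? (Q)

On the square lattice it does, exactly up to the percolation threshold. Let $S$ be the set of observed sites, and let

$$R(L,\rho)=\inf_{P,Q}\ \frac{\mathbb E\,\mathrm{KL}(P_S\|Q_S)}{\mathrm{KL}(P\|Q)}.$$

The infimum runs over all state spaces and all pairs of Markov fields on the grid with positive densities and $0<\mathrm{KL}(P\|Q)<\infty$. We prove that, for an absolute constant $c>0$,

$$R(L,\rho)\ge c\quad\text{for }\rho\le\rho_c,\qquad R(L,\rho)=e^{-\Theta(L)}\quad\text{for fixed }\rho\in(\rho_c,1).\tag{1}$$

So $\inf_LR(L,\rho)$ jumps at $\rho_c$, where coverage varies smoothly. The critical point lies on the favourable side, although masked clusters there occur at every scale up to that of the grid. The lower bound assumes no decay of correlations and no bound on interaction strength, alphabet size or condition number.

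The explanation is an identity. For $\rho\le\rho_c$ there are a number $\eta\ge c$ and a random set $T$, both independent of the field, such that every positive Markov density satisfies

$$\mathbb E\log p(x_S)=\eta\log p(x)+(1-\eta)\,\mathbb E\log p(x_T).\tag{2}$$

In expected log-likelihood, random masking equals a design in which a constant share of the instances is complete.

**Contributions.** Theorem 1 packs the clusters of an independent mask more densely, under a condition that holds at planar criticality. Theorem 2 turns such a packing into identity (2) and into lower bounds on Kullback–Leibler (KL) divergence and Hellinger distance. Theorem 3 proves the threshold (1), and Theorem 4 treats bounded-degree graphs. Corollary 5 gives the statistical consequences for $\rho\le\rho_c$. One is that Ising models on the grid, with arbitrary couplings, can be learned from masked instances at the complete-data minimax rate up to logarithms. All results concern information, and none bounds running time.

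## 2 RELATED WORK

**Designs for partially observed joints.** Anonymous (2026) compares Gaussian designs through their whitened Fisher information and proves the separation described above. That separation prompted (Q). Our lower bounds hold for non-Gaussian laws and for pairs of laws at any distance.

**Learning Markov fields with erasures.** Hamilton et al. (2017) and Goel et al. (2019) give efficient algorithms that recover the graph under independent erasures at any rate below one. Their sample bounds grow at least exponentially with the interaction strength, which graph recovery requires even from complete data. Learning the distribution on a known graph from complete data has no such dependence: Devroye et al. (2020) find the minimax rates for Ising and Gaussian models. We study whether masking preserves this freedom from interaction strength.

**Divergences from marginals.** Daskalakis & Pan (2017) bound the squared Hellinger distance between two Bayesian networks by a sum over the marginals of each node with its parents. Ding et al. (2021) treat further divergences, and give clique-wise bounds for undirected models that pass through the log-potentials. Read row by row as a Bayesian network, the grid has parent sets of size $L$. That route gives the fraction $(1-\rho)^{L+1}$ recorded in Theorem 3(iii). We replace it by a constant up to $\rho_c$, and show that its exponential order is right above $\rho_c$.

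**Percolation and information.** Factorising over the connected components of the missing variables is standard (Lauritzen, 1996), and Yang & Chen (2025) base an imputation method on these components. Cassandro et al. (2012) ask when a partially observed lattice field has finite dependence neighbourhoods. Polyanskiy & Wu (2020) bound mutual information from above by connection probabilities. The loss threshold of the surface code is a percolation threshold (Stace et al., 2009). Our supercritical example borrows from that setting the idea of deforming a path to represent the same global quantity.

## 3 APPROACH: THE HOLES OF A MASK

### 3.1 Fields, masks and holes

Let $G=(V,E)$ be a finite graph. Each site carries a state space with a $\sigma$-finite reference measure. A *Markov field* is a law with a positive density for the product measure, under which $X_A$ and $X_B$ are independent given $X_F$ whenever $F$ separates $A$ from $B$. Fields being compared share their reference measure. We write $P_A$ and $p_A$ for marginals, with $p_\emptyset=1$, and $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$.

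An *independent mask* is a random set $U\subseteq V$ of missing sites. Sites belong to $U$ independently of each other and of $X$. A masked instance is $(S,X_S)$ with $S=V\setminus U$. The KL divergence between two laws of a masked instance is $\mathbb E\,\mathrm{KL}(P_S\|Q_S)$, and their squared Hellinger distance is $\mathbb E\,H^2(P_S,Q_S)$. Both are at most their complete-data values.

A *piece* is a nonempty connected set of sites. Let $N[C]$ be $C$ together with its neighbours. Pieces $C$ and $D$ *touch* if $D$ meets $N[C]$. The *holes* of a set are its connected components, and

$$w_C=\Pr(C\text{ is a hole of }U).$$

### 3.2 Holes can be packed more densely than the mask packs them

Give each piece a size $\sigma(C)>0$, such as its width or its cardinality. Let $\mathcal G(D,r)$ be the event that $U$ contains no piece of size at least $r$ that touches $D$. Put

$$\beta(t)=\min_D\ \Pr\big(\mathcal G(D,t\sigma(D))\big),$$

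where the minimum is over pieces. The function $\beta$ is nondecreasing. It compares each piece with its surroundings at its own scale, so it can stay bounded below when holes occur at all scales.

**Theorem 1** (Every hole can be made more frequent by the same factor)**.** Let $U$ be an independent mask on a finite graph. Suppose $K\ge1$ satisfies

$$\beta(1/K)>0,\qquad 1-\beta(K)\le\beta(1)/8,$$

and put $\eta=\beta(1)\beta(1/K)/7$. Then there is a random set $W\subseteq V$ such that

$$\Pr(C\text{ is a hole of }W)=\frac{w_C}{1-\eta}\qquad\text{for every piece }C.\tag{3}$$

Raising the masking rate does not give (3), because it merges holes and makes some shapes rarer.

Proof idea: insert extra holes only where they touch much smaller ones, and delete what they touch. Suitable places may be rare, so each shape is proposed at a rate inversely proportional to the chance that it fits. That chance then cancels from the gain and, by Harris's inequality, from the loss. What remains of the loss is the small probability that a given piece touches a far larger hole. Proof in Appendix A.

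### 3.3 A denser packing acts as a share of complete instances

**Theorem 2** (A packing bounds the information that masking removes)**.** Suppose (3) holds for some $\eta\in(0,1)$, and let $T=V\setminus W$. For all Markov fields $P,Q$ on $G$:

**(i)** Identity (2) holds for almost every $x$.

**(ii)** $\mathbb E\,\mathrm{KL}(P_S\|Q_S)\ge\eta\,\mathrm{KL}(P\|Q)$.

**(iii)** $\mathbb E\,H^2(P_S,Q_S)\ge\frac{\eta^2}{18}\,H^2(P,Q)$.

Part (ii) alone would not control sample cost, because a KL divergence can come from events too rare to be sampled. Part (iii) does control it, with no bound on likelihood ratios.

Proof idea: a marginal log-density is the joint log-density minus one term for each hole, so (3) gives (2). Integrating the difference of (2) for $p$ and $q$ against $p$ gives (ii). Integrating it against a truncation of $p-q$ gives (iii). Proof in Appendix B.

## 4 RESULTS AND ANALYSIS

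### 4.1 On the square lattice the threshold is the percolation threshold

Let $\rho_c$ be the critical probability of nearest-neighbour site percolation on $\mathbb Z^2$.

**Theorem 3** (A constant fraction up to and at criticality, an exponentially small one beyond)**.**

**(i)** There is an absolute constant $c>0$ with the following property. Let $G$ be a finite subgraph of $\mathbb Z^2$, and let an independent mask remove each site with probability at most $\rho_c$. Then Theorem 1 applies with $\eta\ge c$, and all Markov fields $P,Q$ on $G$ satisfy

$$\mathbb E\,\mathrm{KL}(P_S\|Q_S)\ge c\,\mathrm{KL}(P\|Q),\qquad \mathbb E\,H^2(P_S,Q_S)\ge c\,H^2(P,Q).\tag{4}$$

**(ii)** Let each site be removed independently with probability $\rho\in(\rho_c,1)$. There are $a,A>0$, depending only on $\rho$, such that for every $L\ge2$ the $L\times L$ grid carries Gaussian Markov fields $P,Q$, with six real coordinates per site, for which

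$$\mathrm{KL}(P\|Q)\ge H^2(P,Q)\ge\tfrac15,\qquad \mathbb E\,H^2(P_S,Q_S)\le\mathbb E\,\mathrm{KL}(P_S\|Q_S)\le Ae^{-aL}.$$

**(iii)** At every masking rate $\rho<1$, all Markov fields on the $L\times L$ grid satisfy

$$\mathbb E\,\mathrm{KL}(P_S\|Q_S)\ge(1-\rho)^{L+1}\,\mathrm{KL}(P\|Q).$$

The three parts together give (1). The fields in (ii) can be distinguished from a bounded number of complete instances, but need exponentially many masked ones.

Proof idea: at criticality, observed sites block each annulus with probability bounded below, which verifies Theorem 1. For (ii), the field encodes a map of the grid into the plane whose boundary runs around a triangle. The area of the triangle is a sum of one term per site, so a Markov density can control the triangle's size. Yet a change of size can be routed through any hole that reaches all three sides. Proof in Appendix C.

### 4.2 Bounded mean hole size suffices on any bounded-degree graph

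**Theorem 4** (Subcritical masks retain a constant fraction)**.** Let $G$ have maximum degree $\Delta$, and let an independent mask remove each site with probability at most $\rho<1$. Suppose that the hole containing any given site has expected cardinality at most $\chi$, counting zero when the site is observed. Then (4) holds with a constant $c>0$ that depends only on $\Delta,\rho,\chi$.

Mean cluster size on $\mathbb Z^d$ is finite throughout the subcritical phase (Menshikov, 1986; Aizenman & Barsky, 1987). Theorem 4 therefore covers all finite subgraphs of $\mathbb Z^d$ at every rate below the site percolation threshold of $\mathbb Z^d$. Proof in Appendix C.

### 4.3 Up to the threshold, masking preserves sample cost

**Corollary 5** (Testing, Fisher information and learning)**.** Under the assumptions of Theorem 3(i), the following hold with absolute constants $c,C>0$.

**(i)** Distinguishing two Markov fields, with both error probabilities at most $1/10$, takes at most $C$ times as many masked instances as complete ones.

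**(ii)** In any family of Markov fields that is differentiable in quadratic mean, the Fisher information matrices satisfy $\mathcal I_{\rm masked}\succeq c\,\mathcal I_{\rm complete}$.

**(iii)** Suppose a class of Markov fields is covered by $N$ Hellinger balls of radius $\delta$ with centres in the class. Then some estimator from $n$ masked instances satisfies, throughout the class,

$$\mathbb E\,H^2(P,\widehat P)\le C\Big(\delta^2+\frac{\log 2N}{n}\Big).$$

**(iv)** For the class of all Markov fields with $k$ states per site on the $L\times L$ grid, $L\ge2$, some estimator from $n$ masked instances satisfies

$$\mathbb E\,H^2(P,\widehat P)\le C\,\frac{k^2L^2\log(2L)\log(2n)}{n}.$$

The loss in (iii) and (iv) concerns the whole joint law, although the sample will typically contain no complete instance. For $k=2$, Devroye et al. (2020) show that the minimax total variation risk from complete instances has order $\min\{1,L/\sqrt n\}$. Since total variation is at most $H$, part (iv) matches that rate up to logarithms.

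For Gaussian graphical models, (ii) bounds the expected information operator of Anonymous (2026) from below on the tangent space of the model. The bound holds however small the variances are. Proof in Appendix D.

### 4.4 Scope

The graph is known, and masks are independent across sites and of the values. The constant $c$ produced by the proof is very small and has not been optimised. The estimators in Corollary 5 are not claimed to be computationally efficient.

The threshold is a worst case over Markov fields. The example above $\rho_c$ uses vector-valued sites and very strong couplings, and a narrower class, such as binary or scalar Gaussian fields, may tolerate more masking. In dimension three and higher we prove the subcritical bound but do not locate the threshold.

## 5 CONCLUSION

For a Markov field, the expected masked log-likelihood depends on a design only through the frequencies of its holes. On the square lattice these frequencies leave room for a constant share of complete instances, at every independent masking rate up to and including $\rho_c$. Beyond $\rho_c$, one spanning hole can absorb almost the whole difference between two fields.

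## A PROOF OF THE PACKING THEOREM

This appendix proves Theorem 1 by random choice with alterations, a standard device of the probabilistic method (Alon & Spencer, 2016).

An event is *decreasing* if it is preserved when sites are removed from $U$. Each $\mathcal G(D,r)$ is decreasing. We use two facts.

- Decreasing events are positively correlated under a product measure (Harris, 1960).
- The event that $D$ is a hole depends only on the sites of $N[D]$, so it is independent of $U\setminus N[D]$.

### A.1 Two estimates

**Lemma A.1** (Counting large neighbours)**.** If $\beta(t)>0$, then every piece $D$ satisfies

$$\sum_{\substack{C\text{ touches }D\\ \sigma(C)\ge t\sigma(D)}}w_C\le\frac{1-\beta(t)}{\beta(t)}.$$

*Proof.* Write $\mathcal G=\mathcal G(D,t\sigma(D))$. For each $C$ in the sum, let $\mathcal E_C$ be the event that $C$ is a hole and that the set $U\setminus N[C]$ satisfies $\mathcal G$. By independence, and because $\mathcal G$ is decreasing,

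$$\Pr(\mathcal E_C)\ge w_C\Pr(\mathcal G)\ge w_C\,\beta(t).$$

The events $\mathcal E_C$ are disjoint: a second hole $C'$ from the sum would lie in $U\setminus N[C]$ and violate $\mathcal G$ there. Each of them implies that $U$ itself fails $\mathcal G$. Their probabilities therefore sum to at most $1-\beta(t)$. □

Say that $C$ *fits* if $\mathcal G(C,\sigma(C)/K)$ holds. Let $a_C\ge\beta(1/K)$ be the probability that it fits.

**Lemma A.2** (One small hole has bounded influence on fitting)**.** Let $D$ touch $C$. If $\sigma(C)\le K\sigma(D)$, then $C$ cannot fit while $D$ is a hole. Otherwise,

$$\Pr(C\text{ fits and }D\text{ is a hole})\le\frac{a_C\,w_D}{\beta(1)}.$$

*Proof.* The first claim follows from the definition of fitting.

For the second, let $\mathcal F$ be the event that $C$ fits when $U$ is replaced by $U\setminus N[D]$. This event is decreasing, it holds whenever $C$ fits, and it is independent of whether $D$ is a hole. So the probability in question is at most $w_D\Pr(\mathcal F)$.

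Suppose that $\mathcal F$ and $\mathcal G(D,\sigma(D))$ both hold. Consider a piece inside $U$ that touches $C$ and has size at least $\sigma(C)/K>\sigma(D)$. The second event says that it avoids $N[D]$, and the first says that it does not. So there is no such piece, and $C$ fits. Harris's inequality gives $a_C\ge\Pr(\mathcal F)\,\beta(1)$. □

### A.2 Insertion, deletion and thinning

Put $\varepsilon=\beta(1)\beta(1/K)/2$. *Propose* each piece $C$, independently of the other pieces and of $U$, with probability

$$\lambda_C=\frac{\varepsilon w_C}{a_C}\le\frac{\beta(1)}2\,w_C.$$

*Insert* $C$ if it is proposed, it fits, and no other proposed piece of size at least $\sigma(C)$ touches it. Distinct inserted pieces do not touch. An inserted piece is not a hole of $U$, by Lemma A.2 with $D=C$.

*Delete* every hole of $U$ that touches an inserted piece. Let $W_0$ be the union of the inserted pieces and the remaining holes of $U$. No two of these touch, so they are exactly the holes of $W_0$.

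**Gain.** A union bound and Lemma A.1 with $t=1$ give

$$\Pr(C\text{ is inserted})\ge\lambda_Ca_C\Big(1-\frac{\beta(1)}2\cdot\frac{1-\beta(1)}{\beta(1)}\Big)\ge\frac{\varepsilon w_C}{2}.$$

**Loss.** A hole $D$ is deleted only if some piece touching it is proposed and fits. Lemma A.2, followed by Lemma A.1 with $t=K$, gives

$$\Pr(D\text{ is a deleted hole})\le\sum_{\substack{C\text{ touches }D\\ \sigma(C)>K\sigma(D)}}\lambda_C\frac{a_Cw_D}{\beta(1)}\le\frac{\varepsilon w_D}{\beta(1)}\cdot\frac{1-\beta(K)}{\beta(K)}\le\frac{\varepsilon w_D}{7}.$$

The last step uses $1-\beta(K)\le\beta(1)/8$, which also implies $\beta(K)\ge7/8$.

**Thinning.** Let $w'_C$ be the probability that $C$ is a hole of $W_0$. With $b=\beta(1)\beta(1/K)\le1$,

$$w'_C\ge\Big(1+\frac\varepsilon2-\frac\varepsilon7\Big)w_C\ge\Big(1+\frac b6\Big)w_C\ge\frac{w_C}{1-b/7}=\frac{w_C}{1-\eta}.$$

Keep each hole $C$ of $W_0$ with probability $w_C/((1-\eta)w'_C)$. The union $W$ of the kept holes satisfies (3). □

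## B PROOFS FOR THE DIVERGENCES

This appendix proves Theorem 2.

### B.1 The log-density identity and KL divergence

By the Markov property, the holes of a set $U$ are conditionally independent given $X_{V\setminus U}$. The conditional law of a hole $C$ is then also its law given $X_{V\setminus C}$. Hence, almost everywhere,

$$\log p(x_{V\setminus U})=\log p(x)-\sum_{C\text{ hole of }U}\log p(x_C\mid x_{V\setminus C}).$$

Put $F(x)=\sum_Cw_C\log p(x_C\mid x_{V\setminus C})$. Averaging over $U$, and over $W$ by (3), gives

$$\mathbb E\log p(x_S)=\log p(x)-F(x),\qquad \mathbb E\log p(x_T)=\log p(x)-\frac{F(x)}{1-\eta}.$$

Eliminating $F$ proves (2).

Write $f_A=\log(p_A/q_A)$ and $f=f_V$. Subtracting (2) for $q$ from (2) for $p$ gives

$$\mathbb E f_S=\eta f+(1-\eta)\,\mathbb E f_T.\tag{5}$$

The expectations over $S$ and $T$ are finite sums. Each $f_A$ has a $P$-integrable negative part, and its $P$-integral is $\mathrm{KL}(P_A\|Q_A)\in[0,\infty]$. Integrating (5) against $P$ proves (ii).

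### B.2 Hellinger distance

Let $B=4/\eta$, and define

$$g=(p-q)\min\{1,B/|f|\},\qquad J=\int gf=\int|p-q|\min\{|f|,B\},\qquad \tau=\int_{|f|>B}|p-q|.$$

Here $g=0$ where $f=0$. Clearly $\tau\le J/B$ and $J\le2B$.

Where $f\ne0$ we have $|p-q|=\coth(|f|/4)\,(\sqrt p-\sqrt q)^2$. Since $u\coth u\ge1$ and $\coth u\ge1$ for $u>0$, and $B\ge4$, this gives

$$J\ge4H^2(P,Q).\tag{6}$$

**Lemma B.1.** For every $A\subseteq V$,

$$-\tau\le\int gf_A\le\tau+7(B+1)\,H^2(P_A,Q_A).$$

*Proof.* Where $g>0$ we have $g\le p$ and $gf\le Bp$. Using $u\le e^u$,

$$gf_A=gf+g(f_A-f)\le Bp+pe^{f_A-f}=Bp+qe^{f_A}.\tag{7}$$

On the same set, $gf_A\ge-pe^{-f_A}$. These bounds are integrable. Exchanging $P$ and $Q$ gives integrable bounds where $g<0$. So $gf_A$ is integrable, and we may integrate first over the coordinates outside $A$.

Fix $x_A$. Exchanging $P$ and $Q$ leaves $gf_A$ unchanged, so assume that $f_A\ge0$ at $x_A$. Put $d=p_A-q_A\ge0$. Let $\bar g$ and $\bar\tau$ be the integrals of $g$ and of $|p-q|\mathbf 1\{|f|>B\}$ over the other coordinates. Then

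$$|\bar g-d|\le\bar\tau,\qquad \bar g\ge-q_A.$$

*Lower bound.* If $\bar g\ge0$, then $\bar gf_A\ge0$. If $\bar g<0$, then $d\le\bar\tau$, and

$$\bar gf_A\ge-q_Af_A\ge-q_A(e^{f_A}-1)=-d\ge-\bar\tau.$$

*Upper bound when $f_A\le1$.* Since $u\coth(u/4)\le5$ on $(0,1]$,

$$\bar gf_A\le\bar\tau+df_A\le\bar\tau+5(\sqrt{p_A}-\sqrt{q_A})^2.$$

*Upper bound when $f_A>1$.* Now the final bound in (7) also holds where $g\le0$. Integrating it, and using $(1-e^{-1/2})^2>1/7$, gives

$$\bar gf_A\le(B+1)p_A\le7(B+1)(\sqrt{p_A}-\sqrt{q_A})^2.$$

Integration over $x_A$ completes the proof. □

Multiply (5) by $g$ and integrate. Apply the upper bound of Lemma B.1 to $S$ and the lower bound to $T$:

$$\eta J\le7(B+1)\,\mathbb E H^2(P_S,Q_S)+2\tau\le\frac{35}{\eta}\,\mathbb E H^2(P_S,Q_S)+\frac{\eta J}2.$$

Thus $\mathbb EH^2(P_S,Q_S)\ge\eta^2J/70$. With (6), this proves Theorem 2(iii). □

## C PROOFS FOR THE THRESHOLD

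This appendix proves Theorems 3 and 4.

### C.1 Percolation inputs

Let $\Lambda_r(y)$ be the set of sites of $\mathbb Z^2$ within $\ell_\infty$-distance $r$ of $y$. Let $\mathcal O(y,r)$ be the decreasing event that no nearest-neighbour path of missing sites joins $\Lambda_r(y)$ to the complement of $\Lambda_{3r}(y)$. We use two classical facts about site percolation on $\mathbb Z^2$ (Russo, 1981; Kesten, 1982).

**(P1)** There is $c_0>0$ such that, at $\rho=\rho_c$, $\Pr(\mathcal O(y,r))\ge c_0$ for all $y$ and all integers $r\ge1$. This is the Russo–Seymour–Welsh annulus bound.

**(P2)** For $\rho>\rho_c$ there are $a,A'>0$ such that, with probability at least $1-A'e^{-aL}$, missing sites cross the $L\times L$ grid both horizontally and vertically. This is exponential decay for the observed sites on the matching lattice, where they are subcritical.

### C.2 Up to and at the critical point

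Couple $U$ to lie inside a critical percolation configuration on $\mathbb Z^2$. Let $\sigma(C)$ be one plus the $\ell_\infty$-diameter of $C$. Fix a piece $D$ of size $s$ and a site $y\in D$. Then $N[D]\subseteq\Lambda_s(y)$.

**Lower bound on $\beta(t)$ for $t\le1$.** If $ts<16$, then $\Lambda_s(y)$ has at most $(33/t)^2$ sites. All of them are observed with probability at least $(1-\rho_c)^{(33/t)^2}$, and in that case $\mathcal G(D,ts)$ holds.

If $ts\ge16$, put $r=\lfloor ts/8\rfloor\ge ts/16$. Cover $\Lambda_s(y)$ by at most $(17/t)^2$ boxes $\Lambda_r(y')$. By (P1) and Harris's inequality, all the events $\mathcal O(y',r)$ hold with probability at least $c_0^{(17/t)^2}$. In that case every missing piece that meets $\Lambda_s(y)$ has size at most $6r+1<ts$, so $\mathcal G(D,ts)$ holds.

Hence $\beta(t)\ge e^{-C_0/t^2}$ for $0<t\le1$, with $C_0$ absolute.

**Upper bound on $1-\beta(K)$.** Let $K=3\cdot5^j$ with $j\ge1$. A missing piece of size at least $Ks$ that meets $\Lambda_s(y)$ must leave $\Lambda_{5^js}(y)$. It therefore violates $\mathcal O(y,5^is)$ for every $0\le i<j$.

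The event $\mathcal O(y,r)$ depends only on sites at distance between $r$ and $3r+1$ from $y$. So these $j$ events are independent, and $1-\beta(K)\le(1-c_0)^j$.

Choose $j$ with $(1-c_0)^j\le e^{-C_0}/8$. Theorem 1 then applies with

$$\eta\ge\eta_0:=e^{-C_0(1+K^2)}/7.$$

Theorem 2 gives Theorem 3(i) with $c=\eta_0^2/18$. □

### C.3 Above the critical point

**States and constraints.** Regard the sites as the unit squares that tile $[0,L]^2$. The state $x_v$ consists of four vectors $a_1,a_2,a_3,a_4\in\mathbb R^2$ with sum zero, attached to the sides of square $v$ in counterclockwise order. The state space has dimension six. Put

$$u_1=(1,0),\qquad u_2=(-1,1),\qquad u_3=(0,-1).$$

Let $\mathcal Z$ be the linear space of configurations that satisfy two conditions:

1. Adjacent squares attach opposite vectors to their common side.
2. Vectors on the bottom boundary of the grid are multiples of $u_1$, those on the right boundary are multiples of $u_2$, and those on the top and left boundaries are multiples of $u_3$.

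Let $\Pi(x)$ be the sum of the squared violations of these conditions. It is a nonnegative quadratic form with kernel $\mathcal Z$. Each of its terms involves one site or two adjacent sites.

**A sum of local terms equals a global square.** For $x\in\mathcal Z$, the attached vectors are the increments of a map $h:\{0,\dots,L\}^2\to\mathbb R^2$, because they sum to zero around every square. The increments along the three parts of the boundary add up to $t_1u_1$, $t_2u_2$ and $t_3u_3$ for some scalars $t_i$. Their total is zero, which forces $t_1=t_2=t_3$. Call this common value $t(x)$. It is linear in $x$.

Define a quadratic form on all configurations by

$$\alpha(x)=\sum_v\big[\det(a_1,a_2)+\det(a_3,a_4)\big],$$

where the term for $v$ uses the four vectors of $x_v$. On $\mathcal Z$, this term is twice the signed area of the image quadrilateral of $v$. By the shoelace formula it equals $\sum\det(h(y),h(y'))$, summed over the four oriented sides $(y,y')$ of $v$.

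Interior sides cancel in the sum over $v$. On each part of the boundary, $h$ moves along a fixed line, so the terms of that part telescope. What remains is twice the signed area of the triangle with sides $tu_1,tu_2,tu_3$. Therefore

$$\alpha(x)=t(x)^2\det(u_1,u_2)=t(x)^2\qquad(x\in\mathcal Z).\tag{8}$$

This is the discrete form of the classical fact that the integral of a Jacobian depends only on boundary values.

**A spanning hole carries a unit change of $t$.** Suppose $U$ crosses the grid in both directions. The two crossings share a site, so one hole reaches the bottom, right and top boundaries. Fix a unit side $e$ on the top boundary that belongs to a square of this hole.

Take a simple path of squares in the hole that enters through the bottom boundary and leaves through $e$. In each of its squares, attach $u_1$ to the entry side and $-u_1$ to the exit side. Do the same with $u_2$ along a path in the hole from the right boundary to $e$. Let $z^U$ be the sum of the two configurations.

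The side $e$ carries $-u_1-u_2=u_3$, so conditions 1 and 2 both hold. Thus

$$z^U\in\mathcal Z,\qquad t(z^U)=1,\qquad z^U_v=0\ \text{ for every observed site }v.$$

**The two fields.** Let $\delta>0$. By (8), the form $\alpha(x)+\delta|x|^2$ is positive definite on $\mathcal Z=\ker\Pi$. By compactness of the unit sphere,

$$x^\top\Theta x=\alpha(x)+\delta|x|^2+\lambda\Pi(x)$$

is positive definite on the whole space once $\lambda$ is large enough. The matrix $\Theta$ links only equal or adjacent sites, so Gaussians with precision $\Theta$ are Markov fields. Put $m=z^V$ and

$$P=N(0,\Theta^{-1}),\qquad Q=N(m,\Theta^{-1}).$$

Then $m^\top\Theta m=1+\delta|m|^2$. If $\delta|m|^2\le1$, it follows that

$$\mathrm{KL}(P\|Q)=\tfrac12m^\top\Theta m\le1,\qquad H^2(P,Q)=2\big(1-e^{-m^\top\Theta m/8}\big)\ge\tfrac15.$$

When $U$ crosses in both directions, $Q_S$ is also the $S$-marginal of $N(m-z^U,\Theta^{-1})$. Moreover $m-z^U\in\mathcal Z$ and $t(m-z^U)=0$. Data processing and (8) give

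$$\mathrm{KL}(P_S\|Q_S)\le\tfrac12(m-z^U)^\top\Theta(m-z^U)=\tfrac\delta2|m-z^U|^2.$$

There are finitely many sets $U$. Choose $\delta$ so small that $\delta|m|^2\le1$ and the last expression is at most $e^{-aL}$ for every crossing $U$, with $a$ from (P2).

For every other $U$, $\mathrm{KL}(P_S\|Q_S)\le1$. So (P2) gives

$$\mathbb E\,\mathrm{KL}(P_S\|Q_S)\le(A'+1)e^{-aL}.$$

Since $H^2\le\mathrm{KL}$ for any two laws, Theorem 3(ii) follows. □

### C.4 The exponential order cannot be worse

Order the sites row by row. Let $B_v$ consist of $v$ and the $L$ sites before it, or of $v$ and all earlier sites if there are fewer than $L$. The set $B_v\setminus\{v\}$ separates $v$ from the other earlier sites.

The chain rule gives $\mathrm{KL}(P\|Q)=\sum_vd_v$, where $d_v\ge0$ is the conditional KL divergence of $X_v$ given $X_{B_v\setminus\{v\}}$. Now apply the chain rule to $S$ in the same order. Each $v$ with $B_v\subseteq S$ again contributes $d_v$, and all other terms are nonnegative. Since $\Pr(B_v\subseteq S)\ge(1-\rho)^{L+1}$, Theorem 3(iii) follows. □

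### C.5 Bounded-degree graphs

Take $\sigma(C)=|C|$. A piece $D$ of size $s$ has $|N[D]|\le(\Delta+1)s$. The event $\mathcal G(D,ts)$ holds if no site of $N[D]$ lies in a hole of size at least $ts$. By Markov's inequality, a given site lies in such a hole with probability at most $\min\{\rho,\chi/(ts)\}$.

A union bound gives

$$1-\beta(t)\le\frac{(\Delta+1)\chi}{t}.$$

Harris's inequality, with $1-u\ge e^{-u/(1-\rho)}$ for $0\le u\le\rho$, gives

$$\beta(t)\ge\exp\Big(-\frac{(\Delta+1)\chi}{(1-\rho)t}\Big).$$

So Theorem 1 applies with a value of $K$, and a positive lower bound on $\eta$, that depend only on $\Delta,\rho,\chi$. Theorem 2 then proves Theorem 4. □

## D PROOF OF THE SAMPLE-COST STATEMENTS

This appendix proves Corollary 5. Write $P^\circ$ for the law of a masked instance. Theorem 3(i) and data processing give

$$c\,H^2(P,Q)\le H^2(P^\circ,Q^\circ)\le H^2(P,Q).\tag{9}$$

**Testing.** For any two laws, $H^2/2\le\mathrm{TV}\le H$. Their $n$-fold products have squared Hellinger distance $2-2(1-H^2/2)^n$. The number of observations needed to distinguish them is therefore within absolute factors of $1/H^2$. With (9), this proves (i).

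**Fisher information.** Differentiability in quadratic mean passes to any statistic (Le Cam & Yang, 1988), and hence to $(S,X_S)$. In either experiment, the squared Hellinger distance between parameters $\theta$ and $\theta+su$ is $s^2u^\top\mathcal Iu/4+o(s^2)$. Letting $s\to0$ in (9) proves (ii).

**Covering numbers.** We use the following result of Birgé (2006). Given $N$ fixed laws $\mu_j$ and $n$ independent observations from a law $\mu$, some estimator $\widehat\mu$ with values among the $\mu_j$ satisfies

$$\mathbb EH^2(\mu,\widehat\mu)\le C\Big(\min_jH^2(\mu,\mu_j)+\frac{\log2N}{n}\Big).$$

Apply it to the masked laws of the $N$ centres, and output the selected centre. The right inequality of (9) bounds the minimum by $\delta^2$. The left inequality transfers the risk bound to the joint laws. This proves (iii).

**Finite state spaces.** We use the following result of Baraud & Birgé (2018). For a countable class of densities whose subgraphs have VC dimension at most $v\ge1$, some estimator with values in the class has squared Hellinger risk at most

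$$C\Big(\inf_{\nu}H^2(\mu,\nu)+\frac{v\log2n}{n}\Big),$$

where $\nu$ ranges over the class.

By the Hammersley–Clifford theorem (Lauritzen, 1996), every positive $k$-state Markov field on the grid is a normalised product of positive edge potentials. These have $k^2|E|$ entries in total. Take the fields whose entries are rational. They form a countable class that is dense in Hellinger distance.

With respect to the law of $S$ and counting measure on the observed values, a masked instance has density $Z(x_S)/Z$. Here $Z$ is the partition function and $Z(x_S)$ is the same sum restricted to configurations that extend $x_S$. Both are polynomials of degree $|E|$ in the entries. A point $(S,x_S,y)$ lies in the subgraph exactly when

$$Z(x_S)-yZ>0.$$

By the sign-pattern bound of Warren (1968), sets defined by one polynomial inequality of degree $r$ in $M$ parameters have VC dimension $O(M\log2r)$. Since $|E|\le2L^2$, we may take $v=O(k^2L^2\log2L)$.

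The estimator of Baraud & Birgé therefore attains the bound of (iv) for the masked law. Output a field in the rational class whose masked law is that estimate. The left inequality of (9) gives the same bound, up to a constant, for the joint law. This proves (iv). □
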